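# Universal Consistency of Multiple Kernel Clustering with Learned Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple kernel clustering (MKC) and multi-view spectral clustering are often run on graphs learned from the sample, while their consistency theory mostly treats fixed kernels. This work studies arbitrary learned graphs. We prove that, for any number of views and any distribution, the fused graph inherits the spectral gap of a Gibbs sampler on the population. Each graph only has to be built from one view, to ignore the order of the sample, and to have degrees at least $C\log n$. No bound on the complexity or stability of the learning rule is needed, and the order $\log n$ is optimal. When each graph is also a consistent smoother, the eigenvalues and the SimpleMKKM weights converge for every distribution, to limits that do not depend on the geometry of the views. We then bound the error with respect to the true classes, without an eigenvalue gap assumption on the graphs. Finally, we show that nearest-neighbor graphs and anchor graphs of near-linear size satisfy all the conditions.

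## 1. Introduction

Multiple kernel clustering (MKC) (Zhao et al., 2009) and multi-view spectral clustering (MVSC) (Kumar et al., 2011) partition objects that are described by several views. A common scheme builds one similarity matrix per view, forms a weighted sum, and clusters its leading eigenvectors. SimpleMKKM (Liu, 2022) chooses the weights by a min-max rule. In applications the matrices are usually computed from the sample, through nearest neighbors, anchors, tuned bandwidths or learned features.

Liang et al. (2023) study the consistency of the SimpleMKKM weights for fixed kernel functions under eigenvalue gap assumptions. They end by asking whether MVSC is consistent. Learned graphs make this question difficult. One sample point may change every edge, and a sparse graph has many eigenvalues near one that only reflect sampling noise. It is not clear that fusion removes these eigenvalues, nor what the fused graph should converge to.

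We answer both questions without assumptions on the distribution. The limit is the weighted sum of the conditional expectations given the individual views. The main step is a finite-sample inequality: graphs that are learned separately, by rules that treat the sample points symmetrically, cannot agree more than the views themselves do.

The contributions are as follows.

1. We prove that the population spectral gap passes to the fused graph, uniformly over all distributions and all such learning rules. The required degree is of order $\log n$, which is optimal.
2. We deduce that the eigenvalues and the SimpleMKKM weights are universally consistent. The embedding is consistent whenever its limit is separated by an eigenvalue gap.
3. We bound the error with respect to the true classes by the value of the clustering objective and, asymptotically, by the Bayes errors of the views.

Section 2 gives the setting and Section 3 reviews related work. Section 4 states the main results, Section 5 treats the clustering error, and Section 6 treats concrete graphs. Section 7 concludes. The proofs are in the appendix.

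## 2. Preliminaries

### 2.1. Notations and General Assumptions

**Mathematical notations.** We write $|v|$ for the Euclidean norm, and $\|\cdot\|$ for other Hilbert norms and for the operator norm. The simplex in $\mathbb R^m$ is $\triangle$, and $w(S)=\sum_{p\in S}w_p$. For a bounded self-adjoint operator $A$, $\lambda_j(A)$ is the $j$-th largest min-max value, so for matrices it is the $j$-th largest eigenvalue.

**General assumptions.** The points $x_1,\dots,x_n$ are i.i.d. with law $\rho$ on a standard Borel space $\mathcal X$. The $p$-th view $x^p$, $p\in[m]$, is a measurable function of $x$ with values in a standard Borel space. A point may carry unobserved information, such as a class label. We take $\rho$ to have no atoms, which can always be arranged by attaching an unobserved uniform variable.

On $L^2(\rho)$, let $E_p$ be the conditional expectation given view $p$. We put $S_nf=n^{-1/2}(f(x_i))_{i\le n}$. A *partition* is a measurable map $c:\mathcal X\to[r]$. The conditional expectation given $c$ is $E_c$. Its sample version $\Pi_c$ is the projection of $\mathbb R^n$ that averages over each cell $\{i:c(x_i)=a\}$.

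### 2.2. Multiple Kernel Clustering with Learned Graphs

Let $\mathbf K_p\in\mathbb R^{n\times n}$ be the normalized similarity matrix of view $p$. For $w\in\triangle$, set
$$\mathbf K_w=\sum_pw_p\mathbf K_p,\qquad L_w=\sum_pw_pE_p .$$
The algorithm computes the top $k$ eigenvectors $\mathbf H\in\mathbb R^{n\times k}$ of $\mathbf K_w$ and applies $k$-means to the rows of $\mathbf H$. The operator $L_w$ is the transition operator of a Gibbs sampler, which picks view $p$ with probability $w_p$ and resamples the point given that view.

The SimpleMKKM objective and its population counterpart are
$$F_n(\alpha)=\sum_{j\le k}\lambda_j\Big(\sum_p\alpha_p^2\mathbf K_p\Big),\qquad F(\alpha)=\sum_{j\le k}\lambda_j\Big(\sum_p\alpha_p^2E_p\Big).$$
Let $\hat\alpha_n$ and $\alpha^*$ minimize them over $\triangle$. The corresponding normalized weights $(\alpha_p^2/|\alpha|^2)_p$ are denoted by $\hat w$ and $w^*$.

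**Key problems.**

1. Can the learning of the graphs create leading eigenvectors of $\mathbf K_w$ that have no counterpart in $L_w$?
2. Do the eigenvalues, weights and embedding converge, and does the output recover the true classes?

## 3. Related Work

### 3.1. Consistency of Spectral and Multiple Kernel Clustering

For a fixed similarity function, spectral clustering converges to the eigenfunctions of an integral operator (von Luxburg et al., 2008). Liang et al. (2023) work in this regime with several kernels. With one view and a shrinking bandwidth, the limit is a differential operator, under regularity assumptions on the density (García Trillos & Slepčev, 2018).

Recent work proves exact recovery for multi-kernel spectral clustering by entrywise perturbation bounds (Lin et al., 2026), and treats adaptive bandwidths in a noisy manifold model (Ding et al., 2026). For general graphs, recovery theorems assume a lower bound on the $(k+1)$-th Laplacian eigenvalue (Peng et al., 2017). We show that fusion supplies such a bound.

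### 3.2. Correlation between Views

For two views, the spectrum of $L_w$ is determined by the nonlinear canonical correlations. These are the target of the ACE algorithm (Breiman & Friedman, 1985), of kernel canonical correlation analysis, which is consistent under a compactness assumption (Fukumizu et al., 2007), and of the graph method of Michaeli et al. (2016). Alternating diffusion has been analyzed under common-manifold models (Talmon & Wu, 2019; Ding & Wu, 2021). Chaudhuri et al. (2009) cluster mixtures whose views are uncorrelated within classes. These works concern specific estimators or models. Moreover, with three or more views, pairwise correlations do not determine the spectrum of $L_w$.

Maximal correlation tensorizes (Witsenhausen, 1975), as does its multi-party version (Beigi & Gohari, 2018). This controls vectors that are each computed from one view. An eigenvector of $\mathbf K_w$ depends on all views, so we need a form of tensorization that survives a small amount of shared information. To our knowledge, that form (Theorem A.1) is new.

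## 4. Main Results

We use two assumptions on the graphs.

**Assumption 4.1.** Each $\mathbf K_p$ is a measurable function of $(x_1^p,\dots,x_n^p)$. It is *equivariant*: permuting the sample permutes its rows and columns. It is symmetric, $\|\mathbf K_p\|\le1$, and every row has squared Euclidean norm at most $\kappa=\kappa_n$.

**Assumption 4.2.** As $n\to\infty$, $\kappa_n\log n\to0$. Also, $|\mathbf K_pS_nf-S_nf|\to0$ in probability for every $f\in L^2(\rho)$ that depends only on view $p$.

**Remark.** If $\mathbf A$ is symmetric with entries in $[0,1]$ and degrees at least $d$, then $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ satisfies the bounds with $\kappa=1/d$. The edges may come from any equivariant procedure, such as a network trained on that view. Independent random seeds are allowed, by conditioning on them. A kernel bounded by one and divided by $n$ has $\kappa=1/n$. Assumption 4.2 asks that each graph be a consistent smoother, in the spirit of Stone (1977).

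For a partition $c$, define the population gap
$$\gamma_c(w)=\inf\Big\{\sum_pw_p\min\big(1,\|f-E_pf\|^2\big):\ \|f-E_cf\|=1\Big\}.\tag{1}$$
It measures how much the views must disagree about a function that varies within the cells. For constant $c$, it equals $1-\lambda_2(L_w)$.

**Theorem 4.3.** *For every $m$ and $\varepsilon>0$ there is $\kappa_0(m,\varepsilon)>0$ with the following property. Let Assumption 4.1 hold, let $c$ be a partition with $r$ cells, let $n\ge2$, and suppose that*
$$\kappa\,\big(r\log n+\log(1/\delta)\big)\le\kappa_0(m,\varepsilon).\tag{2}$$
*Then, with probability at least $1-\delta$, for all $w\in\triangle$,*
$$\mathbf I-\mathbf K_w\succeq\gamma_c(w)\,(\mathbf I-\Pi_c)-\varepsilon\mathbf I.\tag{3}$$

**Remark.** With constant $c$, degrees of at least $C(m,\varepsilon)\log n$ give
$$\lambda_2(\mathbf K_w)\le\lambda_2(L_w)+\varepsilon$$
with probability at least $1-1/n$. The constant does not depend on the distribution, the dimension or the learning rule.

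The statement does not reduce to pairs of views. Let $x$ have three independent continuous coordinates, and let each of three views omit one of them. Any two views then have maximal correlation one, but $\lambda_2(L_w)=2/3$ for uniform weights.

Both structural conditions are needed. Without equivariance, all views could link the same blocks of indices. With joint learning, one view could copy the graph of another.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, the following hold in probability for every $\rho$.*

1. *For every $j$, $\sup_{w\in\triangle}|\lambda_j(\mathbf K_w)-\lambda_j(L_w)|\to0$.*
2. *The minimizer $\alpha^*$ is unique, and $\hat\alpha_n\to\alpha^*$.*
3. *Suppose $\lambda_k(L_{w^*})>\lambda_{k+1}(L_{w^*})$, and let $e_1,\dots,e_k$ be the top orthonormal eigenfunctions. Then the SimpleMKKM embedding satisfies $\|\mathbf H\mathbf H^\top-\sum_j(S_ne_j)(S_ne_j)^\top\|_{\rm F}\to0$. The same holds with any fixed $w$ in place of $\hat w$ and $w^*$.*

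**Remark.** This answers the question of Liang et al. (2023) for MVSC by weighted graph fusion. The limit is unchanged by any measurable bijection of a view. In particular, it does not depend on the metric used to build the graphs.

**Proposition 4.5.** *For every $a>0$, Theorem 4.4(1) becomes false if $\kappa_n\log n\to0$ is weakened to $\kappa_n\log n\le a$.*

## 5. The Analysis of Clustering Error

Now let $c:\mathcal X\to[k]$ be the true class, and suppose that every class occurs in the sample. As in Liang et al. (2023), we assume that the final $k$-means step is solved exactly. Let $n_a$ be the size of class $a$, and let $n_{ab}$ be the number of its points in output cluster $b$. Define
$$\mathrm{err}=\min_\pi\frac1k\sum_a\Big(1-\frac{n_{a\pi(a)}}{n_a}\Big),\qquad \hat R(w)=1-\frac1k\sum_{j\le k}\lambda_j(\mathbf K_w),$$
where $\pi$ ranges over permutations of $[k]$. Computing $\hat R(w)$ requires no labels. Let $\bar\gamma$ be the value of $\gamma_c$ at uniform weights.

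**Theorem 5.1.** *Let Assumption 4.1 and condition (2) hold with $r=k$. With probability at least $1-\delta$,*
$$\gamma_c(w)\,\mathrm{err}\le12\,\big(\hat R(w)+\varepsilon\big)\quad\text{for every }w\in\triangle,$$
*and the output of SimpleMKKM satisfies $\bar\gamma\,\mathrm{err}\le48\,(\hat R(\hat w)+\varepsilon)$. If Assumption 4.2 holds and the classes are equally likely, then this output satisfies*
$$\bar\gamma\,\mathrm{err}\le96\max_pR_p^*+o_P(1),$$
*where $R_p^*$ is the Bayes error of predicting the class from view $p$.*

**Remark.** If any two views have maximal correlation at most $s$ within each class, then $\bar\gamma\ge(1-s)(1-1/m)$; see Section B.5. No geometric separation is required. For example, let two views be uniform on $[0,1]$, let the class be their common tenth binary digit, and let them be independent given the class. Neither view has any cluster structure, but $\mathrm{err}\to0$.

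## 6. Large-Scale Extension with Sparse Graphs

We consider two standard constructions for a view.

**Nearest-neighbor graph.** Join two points if either is among the $d$ nearest neighbors of the other. Let $\mathbf K_p=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$.

**Anchor graph.** This is a regularized form of the construction of Liu et al. (2010).

1. Draw $N$ anchors i.i.d. from $\rho$, independently of the sample.
2. Set $W_{il}=1/d$ if anchor $l$ is among the $d$ anchors nearest to $x_i$ in view $p$, and $W_{il}=0$ otherwise.
3. Let $\mathbf K_p=\mathbf W(\mathrm{diag}(\mathbf W^\top\mathbf 1)+\mathbf I)^{-1}\mathbf W^\top$.

**Proposition 6.1.** *Assumptions 4.1 and 4.2 hold with $\kappa=1/d$ in the following cases:*

1. *for the nearest-neighbor graph, if the view has a Lebesgue density on a Euclidean space and $\log n\ll d\ll n$;*
2. *for the anchor graph, if the view has any law on a Polish space and $\log n\ll d\ll N\ll n$.*

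**Computational complexity.** The fused anchor graph has a factor of size $n\times mN$. It needs $mnN$ distance evaluations, and each eigendecomposition takes $\mathcal O(nm^2N^2)$ time. With $N=\lceil\log^2n\rceil$ and $d=\lceil\log^{3/2}n\rceil$, these costs are near-linear in $n$ and Theorems 4.4 and 5.1 apply.

## 7. Conclusions and Future Works

Graphs learned separately and symmetrically from several views cannot create a spurious consensus once their degrees are large compared with $\log n$. This identifies the limit of MKC and MVSC on such graphs for every distribution, and relates their output to the true classes. Two questions remain.

1. The constant $\kappa_0(m,\varepsilon)$ comes from a compactness argument and is not explicit. It is open whether $\varepsilon$ can be taken of order $\sqrt{\kappa\log n}$ for fixed $m$ and $r$.
2. Co-training methods let the views exchange information while the graphs are learned. It would be useful to know how much exchange is compatible with consistency.

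## A. Overview of the Proofs

We write $D$, $H$ and $I$ for relative entropy, Shannon entropy and mutual information, in nats. By (1), $\gamma_c(w)\ge\gamma$ holds exactly when
$$\sum_{p\in S}w_p\|f-E_pf\|^2\ge\big(\gamma-1+w(S)\big)\,\|f-E_cf\|^2\quad\text{for all }f\text{ and all }S\subseteq[m].\tag{4}$$

### A.1. Proof Technique of Theorem 4.3

The core is the following inequality, which does not mention graphs.

**Theorem A.1.** *Fix $w\in\triangle$, $\gamma\in(0,1]$ and $\varepsilon>0$. There is $C=C(w,\gamma,\varepsilon)$ such that the following holds for all $n$, $\rho$ and $c$ satisfying (4). Let $X\in\mathcal X^n$ be exchangeable, let $h=h(X)\in[-1,1]^n$ be equivariant, and let $u_1,\dots,u_m\in[-1,1]^n$ be random vectors. Then*
$$\gamma\,\mathbb E|h-\Pi_ch|^2\le\sum_pw_p\,\mathbb E|h-u_p|^2+\varepsilon\,\mathbb E|h|^2+Cb,$$
*where $b=D(\mathrm{Law}(X)\|\rho^{\otimes n})+\sum_pH(u_p\mid X^p)+r\log(2n+1)$.*

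We prove it in a limiting Hilbert space, where vectors with a short description given one view form a subspace. We split $h$ into a part that is stable under erasing a small fraction of the sample and a part that is not. This follows the distinction between noise stability and noise sensitivity (Benjamini et al., 1999). Each part is bounded by a comparison with an erasure channel, an idea familiar from data-processing inequalities (Polyanskiy & Wu, 2017).

To obtain Theorem 4.3, we take a vector $h$ that violates (3), and decompose $h$ and $\mathbf K_ph$ by the size of their entries, as in IMS localization. The perceptron argument (Novikoff, 1962; Zhang, 2002) gives each piece of $\mathbf K_ph$ a short description from view $p$.

### A.2. Proof Technique of Theorem 4.4

Assumption 4.2 shows that each population eigenvalue appears in the sample. An additional eigenvector would be asymptotically orthogonal to every fixed function, and hence to the range of $\Pi_c$. Theorem 4.3 excludes this for a fine enough partition.

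## B. Detailed Proof

### B.1. The Proof of Theorem A.1

Discard the views with $w_p=0$, and write $\Pi=\Pi_c$. Suppose the theorem is false, and take a counterexample for each $C=\nu\in\mathbb N$. Everything except $w,\gamma,\varepsilon$ may depend on $\nu$. Put $\sigma=\mathbb E|h|^2$. Then $\sigma\ge\nu b\ge\nu$. Limits and $o(\cdot)$ are taken along a fixed free ultrafilter.

We realize each example on the product space $[0,1]^{\mathbb R}$. Every random variable depends on countably many coordinates, so fresh independent randomness is always available. We repeatedly use the entropy inequality
$$\mathbb E_Q\phi\le D(Q\|Q_0)+\log\mathbb E_{Q_0}e^\phi.\tag{5}$$

**The limiting space.** Consider sequences $v$ of random vectors in $\mathbb R^n$ with uniformly bounded entries and $\mathbb E|v|^2=O(\sigma)$. Set $\langle u,v\rangle=\lim\mathbb E[u^\top v]/\sigma$. Let $\mathcal V$ be the Hilbert space obtained by taking the quotient by null sequences and completing.

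For a sequence $Y$ of random variables, call $v$ *cheap given $Y$* if $H(v\mid Y)=o(\sigma)$. Such sequences form a linear space. Let $\mathcal V[Y]$ be its closure, and let $P[Y]$ be the orthogonal projection onto it. The norm $\|P[Y]v\|$ depends only on the joint laws of $(v,Y)$, because cheap vectors can be copied with fresh randomness.

Write $P_p=P[X^p]$. We have $\|h\|=1$. Also $u_p\in\mathcal V[X^p]$, since $w_p\mathbb E|h-u_p|^2\le\sigma$ and $b=o(\sigma)$. A contradiction therefore follows from
$$\sum_pw_p\|h-P_ph\|^2\ge\gamma\|h-\Pi h\|^2.\tag{6}$$
Rounding the cell averages to multiples of $1/n$ shows that $\Pi h\in\mathcal V[c(X)]$.

**Lemma B.1.** *If $u,v$ are sequences with $I(u;v\mid Y)=o(\sigma)$, then $\langle u,v\rangle=\langle P[Y]u,P[Y]v\rangle$. Consequently, if $Y$ is a function of $U$ and also of $V$, and $I(U;V\mid Y)=o(\sigma)$, then $P[U]P[V]=P[Y]$.*

*Proof.* We use the conditional form of the strong functional representation lemma (Li & El Gamal, 2018). It gives $W$ independent of $(u,Y)$ and $v'=\psi(u,Y,W)$ such that $(u,Y,v')$ has the law of $(u,Y,v)$ and
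$$H(v'\mid Y,W)\le3I(u;v\mid Y)+3=:\beta\sigma.$$
Here $\beta\to0$. By averaging, we can fix a value of $W$ for which the resulting vector $v''$ obeys the entry bound of $v$ and
$$\mathbb E|u-v''|^2+\beta^{-1/2}H(v''\mid Y)\le\mathbb E|u-v|^2+\beta^{1/2}\sigma.$$
Then $v''$ is cheap given $Y$, so $\|u-P[Y]u\|\le\|u-v\|$.

The same argument applies to $v_0+tv$, for any real $t$ and any $v_0$ that is cheap given $Y$. Letting $v_0\to P[Y]u$ shows that $u-P[Y]u\perp v$, which is the first claim. For the second, take $u$ cheap given $U$ and $v$ cheap given $V$, and use
$$I(u;v\mid Y)\le I(U;V\mid Y)+H(u\mid U)+H(v\mid V).\qquad\square$$

**Nearly i.i.d. arrays.** An array $Z=(Z_1,\dots,Z_n)$ is *nearly i.i.d. with model $\zeta$* if $D(\mathrm{Law}(Z)\|\zeta^{\otimes n})=o(\sigma)$. Suppose $U,V,Y$ are coordinatewise functions of $Z$, and $U_i,V_i$ are independent given $Y_i$ in the model. Then $I(U;V\mid Y)$ is at most this divergence. Thus conditional independence in the model is enough for Lemma B.1.

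A *labeling* is an array $T$ such that $(X,T)$ is nearly i.i.d., with $T_i$ independent of $X_i\sim\rho$ in the model. For fixed $\eta\in(0,1)$, an *$\eta$-set* is a random set $R\subseteq[n]$ whose indicator is a labeling with Bernoulli($\eta$) model. Let $X_{-R}$ be $X$ with its entries in $R$ replaced by a blank symbol. Define
$$A_R=P[X_{-R}],\qquad B_R=P[X_{-R},c(X)].$$
Multiplication by the indicator $1_R$ commutes with $P[Y]$ whenever $Y$ determines $R$.

If $R$ is a coordinatewise function of a labeling $T$, Lemma B.1 gives
$$P[X,R]\,P[T,X_{-R}]=A_R,\qquad P[X,R]\,P[T,X_{-R},c(X)]=B_R.\tag{7}$$
Hence $A_Rg=P[T,X_{-R}]g$ for $g\in\mathcal V[X]$, and similarly for $B_R$. In particular, shrinking $R$ within a labeling can only move $A_Rg$ and $B_Rg$ closer to $g$. By independent thinning, $\eta$ can be made as small as we like in this way. Lemma B.1 also gives
$$P[R,X^p]\,A_R=A_R\,P[R,X^p]=P[X^p_{-R}],\qquad P[R,X^p]=P_p\ \text{ on }\mathcal V[X].\tag{8}$$

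**Lemma B.2.** *Let $(Z,R)$ be nearly i.i.d., with $\Pr(i\in R\mid Z_i)=q_i$ in the model. Then $\|1_Rg\|=\|\sqrt q\,g\|$ for $g\in\mathcal V[Z]$.*

*Proof.* We may take $g$ cheap given $Z$. As reference law, draw $(Z,R)$ from the product model and then $g$ from its conditional law given $Z$. The true law has divergence $o(\sigma)$ from it. Hoeffding's lemma and (5) give, for real $\theta$,
$$\theta\,\mathbb E\sum_i(1_{i\in R}-q_i)g_i^2\le o(\sigma)+\frac{\theta^2}8\,\mathbb E\sum_ig_i^4 .$$
Divide by $|\theta|\sigma$, take the limit, and let $\theta\to0$ from both sides. $\square$

**Lemma B.3.** *Consider models for $(Z_i,Y_i)$ and for $(Z_i,Y_i')$ with the same law of $Z_i$. Suppose that $\|\mathbb E[f(Z_i)\mid Y_i]\|\le\|\mathbb E[f(Z_i)\mid Y'_i]\|$ for all square-integrable $f$. Let $(Z,Y)$ be nearly i.i.d. with the first model, let $g\in\mathcal V[Z]$, and let $\beta>0$. Then there is $Y'$ such that $(Z,Y')$ is nearly i.i.d. with the second model and*
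$$\|g-P[Y']g\|^2\le\|g-P[Y]g\|^2+\beta.$$

*Proof.* By approximation, it suffices to take $g$ cheap given $Z$ and $v$ cheap given $Y$, and to find $Y'$ with $\|g-P[Y']g\|\le\|g-v\|$. Let $\mu$ be the law of $(Z,g)$. We use two reference laws.

- Under $Q_0$, $(Z,Y)$ follows the first product model. The vectors $g$ and $v$ are drawn independently from their conditional laws given $Z$ and given $Y$.
- Under $Q_1$, $(Z,Y')$ follows the second product model and $g$ is drawn given $Z$ as before. The pair $(Z',g')$ is a conditionally independent copy of $(Z,g)$ given $Y'$.

The true law of $(Z,Y,g,v)$ has divergence $\Delta=o(\sigma)$ from $Q_0$. Set $\theta=\sqrt{(\Delta+1)/\sigma}\to0$. Let $\Phi$ be a feature map of the Gaussian kernel $e^{-\theta|x-y|^2}$, so that it takes unit vectors as values. For bounded $\phi$, put $G(Z)=\mathbb E_0[e^{\phi(Z,g)}\Phi(g)\mid Z]$. Then
$$\mathbb E_0e^{\phi(Z,g)-\theta|g-v|^2}\le\|\mathbb E_0[G\mid Y]\|\le\|\mathbb E_1[G\mid Y']\|=\Big(\mathbb E_1e^{\phi(Z,g)+\phi(Z',g')-\theta|g-g'|^2}\Big)^{1/2}.$$
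The first step is the Cauchy–Schwarz inequality. The second holds because $0\preceq M\preceq M'$ implies $M^{\otimes n}\preceq M'^{\otimes n}$. By (5),
$$2\mathbb E_\mu\phi-\log\mathbb E_1e^{\phi(Z,g)+\phi(Z',g')-\theta|g-g'|^2}\le2\theta\,\mathbb E|g-v|^2+2\Delta.\tag{9}$$

Now minimize $D(Q\|Q_1)+\theta\,\mathbb E_Q|g-g'|^2$ over laws $Q$ under which both $(Z,g)$ and $(Z',g')$ have law $\mu$. This functional is convex and has weakly compact sublevel sets in $L^1(Q_1)$. So the lopsided minimax theorem (Aubin & Ekeland, 1984, Chapter 6) applies to its Lagrangian. The minimum is attained and equals
$$\sup_{\phi,\psi}\Big\{\mathbb E_\mu\phi+\mathbb E_\mu\psi-\log\mathbb E_1e^{\phi(Z,g)+\psi(Z',g')-\theta|g-g'|^2}\Big\},$$
where $\phi,\psi$ are bounded. By concavity and symmetry we may take $\psi=\phi$, so (9) bounds the minimum. By convexity, the minimizer $Q$ can be taken symmetric in the two copies.

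Generate $(Y',g')$ given $(Z,g)$ according to $Q$. Since $\theta\to0$ and $\Delta/\theta=o(\sigma)$, we have $D(Q\|Q_1)=o(\sigma)$ and $\|g-g'\|^2\le2\|g-v\|^2$. Thus $(Z,Y')$ is nearly i.i.d. and $I(g;g'\mid Y')=o(\sigma)$. Lemma B.1 and symmetry give $\langle g,g'\rangle\le\|P[Y']g\|^2$. Therefore
$$\|g-P[Y']g\|^2\le\|g\|^2-\langle g,g'\rangle=\tfrac12\|g-g'\|^2\le\|g-v\|^2.\qquad\square$$

Finite divergence implies absolute continuity. So the array $Y'$ satisfies every relation with $Z$ that holds almost surely in its model.

**Stable vectors.** Let $\mathcal S$ be the set of $g\in\mathcal V[X]$ with $\inf_R\|g-A_Rg\|=0$, where $R$ ranges over $\eta$-sets for all $\eta$. Define $\mathcal S'\supseteq\mathcal S$ in the same way with $B_R$.

**Lemma B.4.** *The set $\mathcal S$ is a closed subspace, and every $A_R$ vanishes on $\mathcal V[X]\ominus\mathcal S$. The same holds for $\mathcal S'$ and $B_R$. Moreover, $P_p\mathcal S\subseteq\mathcal S$.*

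*Proof.* The last claim follows from (8). We prove the others for $A_R$. For $B_R$, add $c(X)$ to every conditioning.

The function $g\mapsto\inf_R\|g-A_Rg\|$ is homogeneous and 1-Lipschitz. So it suffices to show that it is subadditive on vectors $g_1,g_2$ that are cheap given $X$. Given sets $R_1$ and $R_2$, redraw $R_2$ from its conditional law given $(X,g_2)$. This keeps $\|g_2-A_{R_2}g_2\|$ unchanged and ensures $I(R_1;R_2\mid X)\le H(g_2\mid X)$. Then $(R_1,R_2)$ is a labeling whose components are independent in the model. By (7), $R_1\cap R_2$ is at least as good for each $g_j$ as $R_j$ is. This proves subadditivity.

Next suppose that $g\in\mathcal V[X]$ and $A_Rg\ne0$. With fresh randomness, extend $R$ to a labeling $T$ whose model is a Poisson process on $(0,1]$, such that $i\in R$ exactly when $T_i$ is nonempty. Let $R(s,t)$ be the set of $i$ for which $T_i$ meets $(s,t]$. By (7), the vectors
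$$g_t=A_{R(0,t)}g=P[T,X_{-R(0,t)}]\,g$$
are projections of $g$ onto decreasing subspaces. Choose a continuity point $t\in(0,1)$ of the monotone function $\|g_t\|$. Then $g_{t'}\to g_t$ as $t'\downarrow t$.

Put $R'=R(t,t')$. In the model, $R'$ is independent of $(X,R(0,t))$, so $P[X,R']g_t=P[X]g_t$. By (7), $P[X,R']g_{t'}$ lies in the range of $A_{R'}$. Letting $t'\downarrow t$ gives $P[X]g_t\in\mathcal S$. Finally,
$$\langle g,P[X]g_t\rangle=\|g_t\|^2\ge\|A_Rg\|^2>0,$$
so $g$ is not orthogonal to $\mathcal S$. $\square$

The next lemma is the only place where equivariance is used.

**Lemma B.5.** *(i) For every $\eta$-set $R$, $1_RB_Rh=1_R\Pi h$. (ii) The projections of $h$ onto $\mathcal S$ and $\mathcal S'$ coincide.*

*Proof.* Let $Y=(X_{-R},c(X))$, and let $v$ be cheap given $Y$ with $\|v\|\le1$.

(i) Let $y\in\mathbb R^N$, let $z\in[-1,1]^N$ have mean $\bar z$, and let $\pi$ be a uniform permutation. Then
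$$\mathbb E\exp\sum_iy_i(z_{\pi(i)}-\bar z)\le e^{2|y|^2}.\tag{10}$$
To see this, reveal $\pi(i)$ in order of decreasing $|y_i|$. Coupling by a transposition shows that the $i$-th martingale difference lies in an interval of length $4|y_i|$, and Hoeffding's lemma applies.

As reference law, draw $(X,R)$ from the product model and then $v$ given $Y$. The true law has divergence $o(\sigma)$ from it. Let $R_a$ be the part of $R$ in cell $a$. Let $\Pi_R$ average over each $R_a$ and vanish off $R$. Under the reference law, given $(Y,v)$, the entries of $h$ can be permuted within each $R_a$ without changing their law. So (10) and (5) give
$$\theta\,\mathbb E\,v^\top(1_Rh-\Pi_Rh)\le o(\sigma)+2\theta^2\,\mathbb E|v|^2$$
for all real $\theta$. Hence $1_Rh-\Pi_Rh\perp\mathcal V[Y]$.

Also, $|\Pi_Rh-1_R\Pi h|^2=\sum_a\xi_a^2$, where $\xi_a=|R_a|^{-1/2}\sum_{i\in R_a}(h-\Pi h)_i$. Under the reference law, given $X$ and the sizes $|R_a|$, the $\xi_a$ are independent. By (10), $\mathbb Ee^{t\xi_a}\le e^{2t^2}$, and so $\mathbb Ee^{\xi_a^2/16}\le\sqrt2$. By (5), the true expectation of $\sum_a\xi_a^2$ is $o(\sigma)$. Thus $\Pi_Rh=1_R\Pi h$ in $\mathcal V$. Since $1_R\Pi h\in\mathcal V[Y]$, claim (i) follows.

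(ii) Apply an independent uniform permutation $\pi$ to the coordinates of $(X,R,v)$, and call the result $(X^*,R^*,v^*)$. Since $X$ is exchangeable, we may realize these variables with $X^*=X$. Equivariance gives $\langle h,v^*\rangle=\langle h,v\rangle$. The product model is permutation invariant, so $R^*$ is an $\eta$-set and $I(\pi;X^*,R^*)=o(\sigma)$. Hence
$$I(v^*;X^*\mid Y^*)\le I(\pi;X^*,R^*)+H(v\mid Y)=o(\sigma).$$

Let $h_0,v_0$ be $h,v^*$ with their entries in $R^*$ set to zero. Let $N$ list the numbers of points of $R^*$ in each cell. By exchangeability, given $(X_{-R^*},N,h_0,v_0)$, the cell labels on $R^*$ are uniformly arranged. Therefore
$$I(h_0;v_0\mid X_{-R^*})\le H(N)+I(h_0;v_0\mid Y^*)=o(\sigma).$$
Lemma B.1 gives $\langle h_0,v_0\rangle\le\|A_{R^*}h\|$, and Lemma B.2 gives $\|h-h_0\|=\sqrt\eta$. Taking the supremum over $v$,
$$\|B_Rh\|\le\sup_{R'}\|A_{R'}h\|+\sqrt\eta.$$
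Thinning $R$ does not decrease the left side, so the term $\sqrt\eta$ can be dropped. By Lemma B.4, $\sup_R\|A_Rh\|$ and $\sup_R\|B_Rh\|$ are the norms of the projections of $h$ onto $\mathcal S$ and $\mathcal S'$. Since $\mathcal S\subseteq\mathcal S'$, the projections are equal. $\square$

We now prove (6). Write $h=g+g'$, where $g$ is the projection onto $\mathcal S$. By Lemmas B.4 and B.5, $g'\perp\mathcal S'$ and $B_Rg'=0$ for every $R$.

**The sensitive part.** Draw fresh i.i.d. labels $T_i\in[m]$ with law $w$. For $S\subseteq[m]$, let $Y^S_i$ consist of $T_i$ together with view $T_i$ of $X_i$ if $T_i\in S$, and together with all of $X_i$ otherwise. Put $G_S=P[Y^S]$. Given $Y_i^{S\cup S'}$, at least one of $Y_i^S$ and $Y_i^{S'}$ is determined. So Lemma B.1 gives $G_SG_{S'}=G_{S\cup S'}$. In particular, the projections $G_{\{p\}}$ commute. Also $P_p\preceq G_{\{p\}}$.

Suppose $w(S)>1-\gamma$, and take $0<\eta<\gamma-1+w(S)$. In the model, the mean squared error of predicting $f(X_i)$ from $Y_i^S$ is $\sum_{p\in S}w_p\|f-E_pf\|^2$. By (4), this is at least $\eta\|f-E_cf\|^2$, which is the error for $(X_{-R},c(X))$ with an $\eta$-set $R$. Lemma B.3 gives
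$$\|G_Sg'\|\le\sup_R\|B_Rg'\|=0.$$

Decompose $g'=\sum_Sg'_S$ orthogonally, where $G_{\{p\}}g'_S=1_{p\in S}\,g'_S$. We have just shown that $g'_S=0$ when $w(S)>1-\gamma$. Hence
$$\sum_pw_p\|g'-P_pg'\|^2\ge\sum_S(1-w(S))\|g'_S\|^2\ge\gamma\|g'\|^2.\tag{11}$$

**The stable part.** Fix $\beta\in(0,1)$. Choose an $\eta$-set $R$ with $\eta\le\beta$ and $\|g-A_Rg\|\le\beta$. Split $R$ into $R^1,\dots,R^m$ by fresh i.i.d. labels with law $w$. Let $Y$ reveal these sets, all of $X_i$ for $i\notin R$, and view $p$ of $X_i$ for $i\in R^p$.

Put $J_p=R\setminus R^p$ and $z_p=P[X^p_{-J_p}]g$. By (7) and (8), $\|z_p-P_pg\|\le\beta$. The vector $\sum_p1_{R^p}z_p$ lies in $\mathcal V[Y]$, and $g-z_p$ lies in $\mathcal V[X,J_p]$. In the model, the probability that $i\in R^p$ given $(X,J_p)$ is at most $\eta w_p/(1-\eta)$. By Lemma B.2,
$$\|1_Rg-P[Y]1_Rg\|^2\le\sum_p\|1_{R^p}(g-z_p)\|^2\le\frac{\eta}{1-\eta}\sum_pw_p\big(\|g-P_pg\|+\beta\big)^2.\tag{12}$$

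Apply Lemma B.3 to $1_Rg$ with $Z=(X,R)$. In the second model, $R'$ keeps each element of $R$ with probability $\gamma$, and $Y'=(R,X_{-R'},c(X))$. The hypothesis of the lemma is (4) with $S=[m]$. We obtain a labeling $(R,R')$ for which the left side of (12) is at least
$$\|1_R(g-P[Y']g)\|^2-\beta\eta\ \ge\ \|1_{R'}(g-B_{R'}g)\|^2-\beta\eta,$$
where we used (7). Now $B_{R'}g=B_{R'}h$. By Lemmas B.5(i) and B.2,
$$\|1_{R'}(g-B_{R'}g)\|^2=\|1_{R'}(g-\Pi h)\|^2=\gamma\eta\,\|g-\Pi h\|^2.$$
Dividing by $\eta$ and letting $\beta\to0$ gives
$$\sum_pw_p\|g-P_pg\|^2\ge\gamma\|g-\Pi h\|^2.\tag{13}$$

Each $P_p$ preserves $\mathcal S$ and its orthogonal complement. Also $g-\Pi h\in\mathcal S'$, so it is orthogonal to $g'$. Adding (11) and (13) therefore gives (6). $\square$

### B.2. The Proof of Theorem 4.3

Both $\gamma_c(w)$ and $\mathbf K_w$ are 1-Lipschitz in $w$ for the $\ell_1$ norm. By a finite net and a union bound, it suffices to treat one pair $(w,\gamma)$ with $0<\gamma\le\gamma_c(w)$, with constants that depend on the pair. Replacing $\mathbf K_p$ by its positive part preserves Assumption 4.1 and makes (3) stronger. So we assume $\mathbf K_p\succeq0$.

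Suppose that (3), with $\gamma$ in place of $\gamma_c(w)$, fails with probability greater than $\delta$. Let $X$ be the sample conditioned on failure. It is exchangeable, and its divergence from $\rho^{\otimes n}$ is at most $\log(1/\delta)$. Select a violating unit vector $h$ measurably. To make the choice equivariant, sort the sample in a fixed Borel order, select, and permute back.

Put $u_p=\mathbf K_ph$. Its entries are at most $\sqrt\kappa$ in absolute value, and $|h-u_p|^2\le h^\top(\mathbf I-\mathbf K_p)h\le1$. Hence
$$\gamma|h-\Pi_ch|^2\ge\sum_pw_p|h-u_p|^2+\varepsilon.\tag{14}$$

**Separating scales.** Fix $\Lambda\ge4$. Put $\theta=(\pi/2\Lambda)^2$ and $t_a=\sqrt\kappa\,e^{-a\Lambda}$ for $a\in\mathbb Z$. Let $\chi(s)=\cos(\pi s/2\Lambda)$ for $|s|\le\Lambda$, and $\chi(s)=0$ otherwise. Define
$$\Psi_a(y)=y\,\chi\big(\log(|y|/t_a)\big),\qquad\Psi_a(0)=0.$$
This function vanishes unless $t_{a+1}<|y|<t_{a-1}$.

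The sequence $e(y)=(\chi(\log(|y|/t_a)))_a$ is a unit vector that moves at speed $\sqrt\theta$ as a function of $\log|y|$. Thus $\sum_a\Psi_a(y)^2=y^2$, and
$$\Big|\sum_a(\Psi_a(y)-\Psi_a(y'))^2-(y-y')^2\Big|=|yy'|\,|e(y)-e(y')|^2\le\theta\,|yy'|\log^2|y/y'|\le\theta(y-y')^2.\tag{15}$$
In particular, each $\Psi_a$ is 2-Lipschitz. Both squared norms in (14) are nonnegative combinations of squared differences of entries. Applying $\Psi_a$ entrywise, we get
$$\gamma\sum_a|(\mathbf I-\Pi_c)\Psi_a(h)|^2\ge\sum_a\sum_pw_p|\Psi_a(h)-\Psi_a(u_p)|^2+\varepsilon-2\theta.\tag{16}$$

**Short descriptions.** Fix $p$, and let $k_i$ be the rows of $\mathbf K_p$. Start from $z=0$ and run stages $j=1,2,\dots$. In stage $j$, while some $i$ has $|k_i^\top(h-z)|>t_j$, add $\pm(t_j/\kappa)k_i$ to $z$, with the sign of $k_i^\top(h-z)$. Each update lowers $|h-z|^2$ by at least $t_j^2/\kappa$. So the numbers $N_j$ of updates satisfy $\sum_jN_jt_j^2\le\kappa$.

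Given $X^p$, the vector $z$ after stage $j$ is determined by a word of length $\ell_j=\sum_{j'\le j}(N_{j'}+1)$ over $2n+1$ letters. Its conditional entropy is therefore at most $\mathbb E\ell_j\log(4n+2)$. Summing geometric series gives $\sum_jt_j^2\ell_j\le2\kappa$.

For $a\ge0$, let $u_{p,a}=\mathbf K_pz$ after stage $a+2$. The $i$-th entries of $\Psi_a(u_{p,a})$ and $\Psi_a(u_p)$ differ by at most $2t_{a+2}$. Both vanish unless $|(u_p)_i|>t_{a+1}/2$. Hence
$$\sum_{a\ge0}|\Psi_a(u_{p,a})-\Psi_a(u_p)|^2\le25e^{-2\Lambda}.$$
So replacing $u_p$ by $u_{p,a}$ in the terms $a\ge0$ of (16) costs at most $20e^{-\Lambda}$.

**Summing over scales.** For $a<0$ we have $\Psi_a(u_p)=0$, so the term on the left of (16) is at most the term on the right. For $a\ge0$, apply Theorem A.1 with $\varepsilon/2$ to $\Psi_a(h)/t_{a-1}$ and $\Psi_a(u_{p,a})/t_{a-1}$. Multiply by $t_{a-1}^2=e^{6\Lambda}t_{a+2}^2$ and sum. Since $\sum_a|\Psi_a(h)|^2=1$, the expectation of (16) gives
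$$\varepsilon\le2\theta+20e^{-\Lambda}+\frac\varepsilon2+C'e^{6\Lambda}\kappa\big(r\log n+\log(1/\delta)\big),$$
where $C'$ depends only on $m,w,\gamma,\varepsilon$. This is false if we choose $\Lambda$ large and then $\kappa_0$ small. $\square$

### B.3. The Proof of Theorem 4.4

All limits are in probability. The eigenvalues are Lipschitz in $w$, so we may fix $w$ in part 1.

**Lower bound.** If $E_pf=0$, then the $f(x_i)$ are independent and centered given view $p$. So $\mathbb E|\mathbf K_pS_nf|^2\le\kappa\|f\|^2$. With Assumption 4.2 and the law of large numbers, this gives, for all $f,g\in L^2(\rho)$,
$$|\mathbf K_wS_nf-S_nL_wf|\to0,\qquad(S_nf)^\top S_ng\to\langle f,g\rangle.\tag{17}$$
The min-max principle yields $\lambda_j(\mathbf K_w)\ge\lambda_j(L_w)-o_P(1)$.

**Choice of partition.** Let $\tau=\lim_j\lambda_j(L_w)$. We claim that every $0<\gamma<1-\tau$ satisfies (4) for some partition. For a given $S$, the inequality is trivial unless $\gamma_S=\gamma-1+w(S)>0$, and in that case it is preserved by refinement. So we may treat one such $S$.

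Put $M=\sum_{p\in S}w_p(I-E_p)$, and choose $\gamma'\in(\gamma_S,w(S)-\tau)$. Since $M\succeq w(S)I-L_w$, the spectral subspace of $M$ for $[0,\gamma')$ has finite dimension. Write it as $N_0\oplus N_1$, with $N_0=\ker M$.

The space $N_0$ consists of the functions determined by each view $p\in S$ with $w_p>0$. It is closed under composition with bounded Borel maps. As its dimension is finite, its elements take finitely many values. We can therefore choose $c$ such that $E_c$ fixes $N_0$ and
$$\|f-E_cf\|^2\le(1/\gamma_S-1/\gamma')\langle f,Mf\rangle\quad\text{on }N_1.$$
Decompose a general $f$ as $f_0+f_1+f_2$ along $N_0$, $N_1$ and their complement. By Cauchy–Schwarz,
$$\|f-E_cf\|\le\sqrt{1/\gamma_S-1/\gamma'}\,\|M^{1/2}f_1\|+\sqrt{1/\gamma'}\,\|M^{1/2}f_2\|\le\gamma_S^{-1/2}\|M^{1/2}f\|.$$
This proves the claim.

**Upper bound.** Let $\lambda=\lambda_j(L_w)<\mu\le1$. Choose $\gamma\in(1-\mu,1-\tau)$ and a partition $c$ as above. The spectral subspace $U$ of $L_w$ for $(\lambda,1]$ has dimension less than $j$. On the event $\lambda_j(\mathbf K_w)\ge\mu$, some unit vector $h$ in the span of the top $j$ eigenvectors is orthogonal to $S_nU$. For $f\perp U$ and every integer $t\ge1$, (17) gives
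$$|h^\top S_nf|\le\mu^{-t}|\mathbf K_w^tS_nf|\le(\lambda/\mu)^t\|f\|+o_P(1).$$
So on this event $h^\top S_nf=o_P(1)$ for every $f$, and hence $|\Pi_ch|=o_P(1)$. Theorem 4.3 with $\delta=1/n$ then gives $1-\mu\ge\gamma-o_P(1)$. Since $\gamma>1-\mu$, the probability of the event tends to zero. This proves part 1.

**Weights and embedding.** The constant function is a top eigenfunction of $\sum_p\alpha_p^2E_p$. Hence
$$F(\alpha)=|\alpha|^2+\sup\sum_p\alpha_p^2\sum_{j=2}^k\|E_pf_j\|^2,$$
where $f_2,\dots,f_k$ are orthonormal with mean zero. The second term is convex. So $\alpha^*$ is unique, and
$$|\hat\alpha_n-\alpha^*|^2\le F(\hat\alpha_n)-F(\alpha^*)\le2\sup_\triangle|F_n-F|\to0.$$
This proves part 2. By (17), the vectors $S_ne_j$ are asymptotically orthonormal approximate eigenvectors of $\mathbf K_{\hat w}$. Their eigenvalues exceed the limit of $\lambda_{k+1}(\mathbf K_{\hat w})$. Hence $|(\mathbf I-\mathbf H\mathbf H^\top)S_ne_j|\to0$ for $j\le k$, which proves part 3. $\square$

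### B.4. The Proof of Proposition 4.5

Let $C=\max(16,2/a)$ and $s=1/(100C)$. Let $x^1$ be uniform on $[0,1]$. Let $x^2$ be a copy of $x^1$ with probability $s$, and an independent uniform variable otherwise. For equal weights, $\lambda_2(L_w)=(1+s)/2$.

Divide $[0,1]$ into $N=\lfloor n/(C\log n)\rfloor$ equal bins, and put $\mu=n/N$. Let $\mathbf K_p$ average over each bin that holds at least $\mu/2$ points of view $p$, and vanish on the other bins. Then $\kappa_n\le2/\mu\le a/\log n$. By Chernoff's bound, all bin counts lie in $[\mu/2,2\mu]$ with probability tending to one. So the smoothing condition holds for Lipschitz functions, and by density for all functions of the view.

The numbers of copied points in the bins are negatively associated binomial variables with mean $s\mu\sim0.01\log n$. Each is at least $3s\mu$ with probability $n^{-0.01(3\log3-2)+o(1)}\ge n^{-1/2}$. So some bin has that many copies, with probability tending to one.

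The normalized indicators of this bin in the two views have inner product at least $3s/2$. Their sum has Rayleigh quotient at least $(1+3s/2)/2$ for $\mathbf K_w$. It is supported on $o(n)$ points, so it is asymptotically orthogonal to the top eigenvector $\mathbf 1$. Hence $\lambda_2(\mathbf K_w)\ge\lambda_2(L_w)+s/4-o_P(1)$. $\square$

### B.5. The Proof of Theorem 5.1

Write $\Pi=\Pi_c$, and let $\hat\Pi$ be the averaging projection of the output clusters. Taking the trace of (3) against $\mathbf H\mathbf H^\top$ gives
$$\gamma_c(w)\,\|\mathbf H\mathbf H^\top-\Pi\|_{\rm F}^2\le2k\,(\hat R(w)+\varepsilon).$$
The $k$-means cost of the output is $\frac12\|\mathbf H\mathbf H^\top-\hat\Pi\|_{\rm F}^2$. By optimality and the triangle inequality, $\|\hat\Pi-\Pi\|_{\rm F}\le2\|\mathbf H\mathbf H^\top-\Pi\|_{\rm F}$.

We next compare this distance with the error; see Meilă (2012) for related comparisons. Let $\hat n_b$ be the size of cluster $b$, and put $y_{ab}=n_{ab}/n_a$ and $z_{ab}=n_{ab}/\hat n_b$. The pairs $(a,b)$ with $y_{ab},z_{ab}>1/2$ form a matching. On matched pairs $3yz\le2y+z$, and on all other pairs $3yz\le y+z$. Summing gives
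$$3\,\mathrm{Tr}(\Pi\hat\Pi)\le2k+k(1-\mathrm{err}).$$
Thus $\mathrm{err}\le\frac3{2k}\|\hat\Pi-\Pi\|_{\rm F}^2$, which proves the first bound.

For SimpleMKKM, write $\hat R=\hat R(\hat w)$. Comparison with uniform weights gives $k|\hat\alpha_n|^2(1-\hat R)=F_n(\hat\alpha_n)\le k/m$. So the unit vectors $\sqrt{\hat w}$ and $\mathbf 1/\sqrt m$ have squared inner product at least $1-\hat R$, and squared distance at most $2\hat R$. By (1), $\sqrt{\gamma_c(w)}$ is 1-Lipschitz in $\sqrt w$. Hence $\bar\gamma\le2\gamma_c(\hat w)+4\hat R$. If $\hat R\le\bar\gamma/8$, then $\gamma_c(\hat w)\ge\bar\gamma/4$, and the second bound follows from the first. Otherwise it is trivial.

For the last bound, note that $\hat R(w)\le\sum_pw_p(1-\mathrm{Tr}(\mathbf K_p\Pi)/k)$. By (17), for equally likely classes, the $p$-th bracket tends to $1-\mathbb E\sum_a\Pr(c=a\mid x^p)^2$. This is at most $2R_p^*$ (Cover & Hart, 1967). $\square$

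For the remark after the theorem, let $E_p'$ be the conditional expectation given view $p$ and the class. The ranges of the projections $E_p'-E_c$ have pairwise cosines at most $s$. So the sum of these projections has norm at most $1+(m-1)s$. If $\|f-E_cf\|=1$, then
$$\min(1,\|f-E_pf\|^2)\ge\|f-E'_pf\|^2=1-\|(E_p'-E_c)f\|^2.$$
Averaging over $p$ gives $\bar\gamma\ge(1-s)(1-1/m)$.

### B.6. The Proof of Proposition 6.1

Drop the index $p$, and write $f_i=f(x_i)$ and $\mathbf f=(f_i)$. Once $\|\mathbf K\|\le1$ is known, it suffices for Assumption 4.2 to show that $\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f=o_P(n)$ for bounded Lipschitz $f$. In both cases, the distance from $x_1$ to its $d$-th nearest neighbor or anchor tends to zero in probability, because $x_1$ lies in the support almost surely.

**Nearest-neighbor graph.** The degrees satisfy $d_i\ge d$, which gives Assumption 4.1. Let $\mathcal N(i)$ be the set of the $d$ nearest neighbors of $i$. Then
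$$\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f=\frac12\sum_{i,j}A_{ij}\Big(\frac{f_i}{\sqrt{d_i}}-\frac{f_j}{\sqrt{d_j}}\Big)^2\le2\sum_i\max_{j\in\mathcal N(i)}(f_i-f_j)^2+2\|f\|_\infty^2\sum_i\Big(\frac{d_i}d-1\Big).$$
The first sum is $o_P(n)$. The second is $o_P(n)$ if $x_1$ has $(1-o(1))d$ mutual neighbors on average, which we now check.

Let $q$ be the dimension and $\varphi$ the density. Condition on $x_1=x$, a Lebesgue point with $\varphi(x)>0$. Choose $t$ such that a ball of radius $t$ has volume $d/(n\varphi(x))$. For fixed $y$ and $s$, the ball $B(x+ty,st)$ holds $(s^q+o_P(1))d$ sample points. Fix $\beta\in(0,1)$. A finite net shows that, with probability tending to one, every ball of radius $(1-\beta)t$ centered in $B(x,t)$ holds fewer than $d$ points. Then all the $((1-\beta)^q+o_P(1))d$ points of $B(x,(1-\beta)t)$ are mutual neighbors of $x$. Letting $\beta\to0$ completes this case.

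**Anchor graph.** Completing the square gives
$$\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f=\min_{g\in\mathbb R^N}\Big\{\sum_{i,l}W_{il}(f_i-g_l)^2+|g|^2\Big\}.$$
Hence $0\preceq\mathbf K\preceq\mathbf I$, and $(\mathbf K^2)_{ii}\le K_{ii}\le\sum_lW_{il}^2=1/d$. Given the anchors, $\mathbf K$ is equivariant. Taking $g_l$ to be the value of $f$ at anchor $l$ bounds the minimum by $o_P(n)+N\|f\|_\infty^2=o_P(n)$. $\square$
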